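# De-biased Composite Quantile Inference under Arbitrary Noise: Uniform Normality and Minimax Rates Beyond Root-$n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference for one coefficient of an $s$-sparse linear model with $p$ covariates, $n$ observations and independent noise of unknown law $F$. Zhao, Kolar and Liu proved that a de-biased composite quantile estimator is asymptotically normal when $F$ has a smooth bounded density and $s$ is at most about $n^{1/3}$. Under their sub-Gaussian design conditions, we construct a polynomial-time estimator whose studentized version is asymptotically standard normal uniformly over *all* laws $F$, whenever $k\approx s\log p$ is $o(\sqrt n)$. Its asymptotic variance is at most the inverse Fisher information, and it converges faster than $n^{-1/2}$ when the information is infinite. We then determine the best possible rate. For a class containing all log-concave laws, all laws with finite information, and heavy-tailed laws with jumps such as the Pareto, the minimax rate under Gaussian design is $\omega_F(k/n)(k^{-1/2}+\sqrt{k/n})$, where $\omega_F$ is the Hellinger modulus of $F$. The lower bound holds even if $F$ is known, and our estimator attains it without knowing $F$. For uniform, exponential or Pareto noise, this gives Wald intervals of the optimal length $\sqrt{s\log p}/n$.

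## 1 Introduction

Suppose that we observe independent pairs from the model
$$Y_i=X_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The $X_i\in\mathbb R^p$ are identically distributed, centered and sub-Gaussian, with covariance $\Sigma$. The errors have law $F$ and are independent of the covariates. We know a bound $s\ge1$ on $\|\beta^*\|_0$ and want a confidence interval for $\beta_j^*$. Throughout,
$$k=s\log(p\vee n)+\log^2 n .$$

The de-biased Lasso gives such intervals under moment conditions on the noise (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Zhao, Kolar and Liu (2014), hereafter ZKL, removed the moment conditions by de-biasing with the composite quantile score of Zou and Yuan (2008). Their main result (Theorems 3.2 and 3.10) gives root-$n$ normality without sparsity of $\Sigma^{-1}$. It requires a bounded noise density with a bounded derivative, positive at the chosen quantiles, and $s=o(n^{1/3}/\log^{5/3}(p\vee n))$.

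We improve this result in three ways.

First, no assumption on $F$ is needed for validity. If $k=o(\sqrt n)$, our studentized estimator converges to $N(0,1)$ uniformly over every noise law, including discrete laws and laws that change with $n$ (Theorem 3.2).

Second, the variance factor of ZKL is replaced by the smaller factor $1/I(F)$, where $I(F)$ is the Fisher information (Theorem 3.3). When $I(F)=\infty$, the intervals have length $o_P(n^{-1/2})$.

Third, we find the rate that replaces $n^{-1/2}$. For a broad class of noise laws it is
$$\omega_F(k/n)\Big(\frac1{\sqrt k}+\sqrt{\frac kn}\Big), \tag{1.2}$$
where $\omega_F(x)$ is the largest shift that keeps $F$ within squared Hellinger distance $x$ of itself (Theorems 3.6 and 3.7). For Gaussian noise, (1.2) is the rate $n^{-1/2}+k/n$ of Cai and Guo (2017). For uniform noise its first term is $\sqrt k/n$, whereas the rate in fixed dimension is $1/n$. Thus, under irregular noise, the nuisance coefficients slow down inference even when they are very sparse and $\Sigma=I_p$ is known.

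The main difficulty is that an optimal score for irregular noise varies on the same scale as the error of the first-stage estimator. The usual second-order remainder then exceeds the standard error. We use a band-limited kernel, for which the curvature of the mean score is controlled by the best attainable slope, whatever $F$ is. We also show that under Gaussian design, weights that balance the covariates linearly cancel the nonlinear part of the bias as well.

**Other work on robust and irregular inference.** Later work on high-dimensional quantile inference includes Belloni et al. (2019), Bradic and Kolar (2017), Giessing and Wang (2023) and Yan et al. (2023). These papers assume regular error densities and work at the root-$n$ scale. Several allow heteroscedasticity, which we do not. Cai et al. (2024) de-bias a convoluted rank estimator, assuming a sparse inverse Hessian; their remainder contains $s^2\log^{5/2}p/\sqrt n$. Voltarelli and Oliveira (2026) allow heavy-tailed designs but need more than two noise moments. Permutation tests need only exchangeable errors, but require $p<n$ (Lei and Bickel, 2021; Wen et al., 2025). Closest to our validity result, Xie et al. (2025) use a smooth estimating equation to obtain conservative root-$n$ intervals under arbitrary noise contamination when $p^2\lesssim n$.

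Faster rates under irregular noise are classical in fixed dimension (Ibragimov and Has'minskii, 1981), as is the Hellinger modulus (Donoho and Liu, 1991). Compton and Valiant (2025) and Wang and Gao (2026) study adaptation to this modulus for a location parameter. For estimation of the whole regression vector, Yi and Neykov (2021) treat uniform noise, including the sparse case. Compton and Schramm (2026) prove a Hellinger modulus lower bound for the whole vector and give adaptive estimators for symmetric log-concave noise. These bounds give neither a limit law nor the rate for a single coefficient of a sparse vector. To our knowledge, normality uniformly over all $F$ and the rate (1.2) for irregular $F$ are new.

**Organization.** Section 2 describes the method and Section 3 states the results. Section 4 analyzes the first stage, Section 5 proves normality, and Section 6 concludes. The appendices contain the remaining proofs.

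**Notations.** Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which dominates the squared total variation distance. Let $h_{\mathcal J}$ be the same distance between the cell probabilities of a partition $\mathcal J$. With $F_u$ the law of $\epsilon+u$, put
$$H(t)=\sup_{|u|\le t}h(F,F_u),\qquad \omega_F(x)=\sup\{t\ge0:H(t)^2\le x\}.$$
The triangle inequality gives $H(\lambda t)\le(1+\lambda)H(t)$. The information $I(F)$ is $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. We use the classical identity $I(F)=\sup_{u\ne0}4h^2(F,F_u)/u^2$. We write $x_i=X_{ij}$ and $Z_i=X_{i,-j}$.

## 2 Method

### 2.1 Smoothed Composite Quantile Scores

A weighted composite quantile score is a step function (Koenker, 1984; Bradic et al., 2011). We choose both its jumps and its heights from the data, after smoothing. Smoothing for adaptation goes back to Stone (1975), and our criterion is a grouped version of the smoothed Fisher information of Gupta et al. (2022).

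Let $L$ be the sum of three independent variables: two are standard Laplace, and the third has density proportional to $x^{-4}\sin^4(x/4)$. The density $K$ of $L$ is positive and even, and its Fourier transform is supported in $[-1,1]$. Moreover,
$$|K'|\le K,\qquad |K''|\le K,\qquad \mathbb EL^2<\infty. \tag{2.1}$$

Let $D=\lceil s+\log n\rceil$. A *step function* will mean a function that is constant on each cell of a partition of $\mathbb R$ into at most $D$ intervals. Given a step function $\phi$, a scale $\rho>0$ and a variable $R\sim Q$ independent of $L$, define
$$M(t)=\mathbb E\phi(R/\rho+L+t),\qquad V(t)=\mathbb E\phi^2(R/\rho+L+t),$$
$$N_Q(\rho)=\sup_{\phi}\frac{|M'(0)|}{\sqrt{V(0)}}. \tag{2.2}$$
Let $g$ be the density of $R/\rho+L$, and put $q_J=\int_Jg$ and $\dot q_J=-\int_Jg'$. Then $|\dot q_J|\le q_J$. By Cauchy–Schwarz,
$$N_Q(\rho)^2=\sup_{\mathcal J}\sum_{J\in\mathcal J}\dot q_J^2/q_J\le1 .$$
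The *score of a partition* is $\phi=\sum_J(\dot q_J/q_J)1_J$. It satisfies
$$|\phi|\le1,\qquad M(0)=0,\qquad M'(0)=V(0)=\sum_J\dot q_J^2/q_J. \tag{2.3}$$
Indicators of half-lines show that $N_Q(\rho)\ge\sup g$. Hence
$$N_Q(\rho)\ge c\sup_yQ([y-\rho,y+\rho]). \tag{2.4}$$

### 2.2 The First Stage

The method uses a large constant $\Gamma$ and a small constant $\eta$, chosen in that order and depending only on the design constant $A$ of Assumption 3.1. It also uses a sample size $m\le n/2$ and a threshold $T$, specified in Section 3. Put $\gamma=\sqrt{k/m}$.

Split the data into $\mathcal D_0,\mathcal D_1,\mathcal D_2$, of sizes $2\lceil\sqrt n\rceil$, $m$ and $n'\asymp n$. Let $q$ be the empirical $(1-\eta)$-quantile of the differences $|Y_{2i}-Y_{2i-1}|$ in $\mathcal D_0$. Define the scales $\rho_l=2^{-l}n(1+q)$ for $0\le l\le n$.

Given $(b,\rho)$, let $\widehat Q$ be the empirical law of $Y_i-X_i^Tb$ on $\mathcal D_1$. Choose a partition whose value $\widehat N^2=\sum_J\dot q_J^2/q_J$ under $\widehat Q$ is at least $N_{\widehat Q}(\rho)^2-1/n$. Let $\widehat\phi$ be its score and $\widehat\psi=\widehat\phi*K$. These quantities are recomputed whenever $b$ or $\rho$ changes.

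An *update at accuracy $\delta$* forms the working responses
$$\widetilde Y_i=X_i^Tb+\rho\widehat N^{-2}\,\widehat\psi\big((Y_i-X_i^Tb)/\rho\big)$$
and solves
$$\min_{b'}\ \frac1{2m}\sum_{i\in\mathcal D_1}(\widetilde Y_i-X_i^Tb')^2+2\delta\rho\sqrt{\eta/s}\,\|b'\|_1. \tag{2.5}$$
It replaces $b$ by the solution truncated to its $s$ largest entries in absolute value. The truncation is as in ZKL, and the use of the Lasso on nonlinearly transformed responses follows Plan and Vershynin (2016).

Start from $b=0$. For $\rho=\rho_0,\dots,\rho_n$ in turn:

1. If $\widehat N<T$, stop.
2. Set $\delta=\eta$. While $\eta\delta\widehat N\ge\gamma$, update $b$ at accuracy $\delta$ and halve $\delta$.
3. Record $(b,\rho,\widehat N,\widehat\phi)$.

The output $(\widehat\beta,\widehat\rho,\widehat N,\widehat\phi)$ is the last record.

### 2.3 The De-biased Estimator

Write $\langle\cdot\rangle$ for an average over $\mathcal D_2$. In the manner of Javanmard and Montanari (2014) and ZKL, choose $w\in\mathbb R^{n'}$ to minimize $\langle w^2\rangle$ subject to
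$$\langle w\rangle=0,\quad\langle wx\rangle=1,\quad\|\langle wZ\rangle\|_\infty\le\Gamma\sqrt{\frac{\log(p\vee n)}n},\quad\langle w^6\rangle\le\Gamma. \tag{2.6}$$
Put $r_i(\theta)=(Y_i-\theta x_i-Z_i^T\widehat\beta_{-j})/\widehat\rho$. Let $\widehat\theta$ solve
$$\langle w\,\widehat\psi(r(\theta))\rangle=0,\qquad|\theta-\widehat\beta_j|\le\eta\widehat\rho. \tag{2.7}$$
Define
$$\widehat\Lambda=\langle wx\,\widehat\psi'(r(\widehat\theta))\rangle,\qquad \widehat\sigma^2=\langle w^2\widehat\psi^2(r(\widehat\theta))\rangle,\qquad \widehat v=\max\{\widehat\sigma^2,\widehat N^2\langle w^2\rangle/2\}.$$
With an independent $\xi\sim N(0,1)$, the estimator and its standard error are
$$\widehat\beta_j^d=\widehat\theta+\frac{\widehat\rho\,(\widehat v-\widehat\sigma^2)^{1/2}}{\widehat\Lambda\sqrt{n'}}\,\xi,\qquad \widehat{\rm se}=\frac{\widehat\rho\,\widehat v^{1/2}}{\widehat\Lambda\sqrt{n'}}. \tag{2.8}$$
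If any step is undefined, return $0$ and $1$. The variable $\xi$ enters only when the score has unusually small variance, as it does for noiseless data. Omitting it gives asymptotically conservative intervals.

The procedure takes polynomial time, counting evaluations of $K$ and its integral as elementary operations. It needs $O(n\log n)$ Lasso fits, the convex program (2.6), and a one-dimensional root search. The partitions are found by dynamic programming over the quantiles of $g$ at levels spaced $1/(6Dn)$ apart. Indeed, rounding to this grid changes each $q_J$ and $\dot q_J$ by at most $1/(3Dn)$. Since $|\dot q_J|\le q_J$, it changes the objective by at most $1/n$.

## 3 Inference Results

Our design condition is equivalent to Assumptions 3.5 and 3.6 of ZKL.

**Assumption 3.1.** $\mathbb EX=0$, and there is a constant $A$ such that $\|v^TX\|_{\psi_2}\le A$ and $v^T\Sigma v\ge1/A$ for all unit vectors $v$.

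We consider three settings, each under Assumption 3.1.

- **(S) General design.** Take $T\to0$ and $m$ such that $k\sqrt n/(mT)\to0$. If $k=o(\sqrt n)$, one such choice is $T=(k/\sqrt n)^{1/3}$ and $m=\lceil nT\rceil$.
- **(G) Gaussian design.** Here $X\sim N(0,\Sigma)$ and $k=o(n)$. Take $m=\lfloor n/2\rfloor$ and $T=\eta^{-2}\gamma$.
- **(C) Conditionally nondegenerate design.** Here $\mathbb E\,{\rm Var}(x\mid Z)\ge1/A$ and $k=o(n)$. Take $m,T$ as in (G), and add to (2.6) the constraints
$$|\langle w1_B(Z)\rangle|\le\Gamma\sqrt{k/n}\,\langle1_B(Z)\rangle^{1/2} \tag{3.1}$$
for all open half-spaces $B$ with a $2s$-sparse normal vector.

In each setting, $\eta^{-2}\gamma\le T$ for large $n$, and $T\to0$. No setting requires knowledge of $\Sigma$ or sparsity of its inverse. The constraints (3.1) balance a function class, as in Hirshberg and Wager (2021). They are exponentially many, so the polynomial-time claim applies only to (S) and (G).

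### 3.1 Asymptotic Normality under Arbitrary Noise

**Theorem 3.2.** Suppose $k=o(\sqrt n)$. In each of (S), (G) and (C),
$$\lim_{n\to\infty}\ \sup_F\ \sup_{\|\beta^*\|_0\le s}\ \max_{j\le p}\ \sup_{y\in\mathbb R}\ \Big|\mathbb P\Big(\frac{\widehat\beta_j^d-\beta_j^*}{\widehat{\rm se}}\le y\Big)-\Phi(y)\Big|=0,$$
where the first supremum is over all probability laws on $\mathbb R$.

Wald intervals therefore have asymptotically exact coverage, uniformly in the noise law.

The next results concern their length. For these we fix $F$ and assume $\|\beta^*\|_2\le2^{n/2}$. The latter condition only ensures that $n$ halvings of the scale are enough.

**Theorem 3.3.** In (S) with $m=o(n)$, every fixed $F$ satisfies
$$n\,\widehat{\rm se}^2\le[\Sigma^{-1}]_{jj}/I(F)+o_P(1).$$
In particular, $\widehat{\rm se}=o_P(n^{-1/2})$ if $I(F)=\infty$.

In the corresponding bound of ZKL, the factor $1/I(F)$ is replaced by ${\rm Var}\,\Psi(\epsilon)/(\int\Psi f')^2$, where $\Psi$ is their composite quantile score. By Cauchy–Schwarz, this is at least $1/I(F)$.

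### 3.2 Optimal Rates

The following condition is used for the rates, and not for coverage.

**Assumption 3.4.** There are $a,c_F,t_F>0$ such that, for all $0<t\le t_F$:

(i) $c_FH(\lambda t)\le\lambda^aH(t)$ for all $0<\lambda\le1$;

(ii) $h_{\mathcal J}(F,F_u)\ge c_FH(t)$ for some $|u|\le t$ and some partition $\mathcal J$ into at most $c_F^{-1}\log(1/t)$ intervals.

**Proposition 3.5.** Assumption 3.4 holds in each of these cases:

(a) $I(F)<\infty$;

(b) $F$ has a log-concave density;

(c) $F$ has a nonincreasing density on a half-line $(y_0,\infty)$, no mass elsewhere, and $F(y_0+t)\asymp t^\alpha$ as $t\downarrow0$ for some $\alpha\in(0,1]$.

**Theorem 3.6.** Suppose Assumption 3.4 holds and $\log n=o(s)$. In (G) and (C), uniformly in $\beta^*$ and the design,
$$\widehat{\rm se}=O_P\Big(\frac{\omega_F(k/n)}{\sqrt k}\Big),\qquad |\widehat\beta_j^d-\beta_j^*|=O_P\Big(\omega_F(k/n)\Big(\frac1{\sqrt k}+\sqrt{\frac kn}\Big)\Big).$$
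In (S), $\widehat{\rm se}=O_P\big(\omega_F(T^2)/(T\sqrt n)\big)$.

**Theorem 3.7.** Fix $F$ satisfying Assumption 3.4(i). Suppose $p\ge n$, $\log n=o(s)$, $k=o(n)$, and $s\le p^\nu$ for a fixed $\nu<1/2$. There is $c=c(F,\nu)>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta_j}\ \sup_{\beta^*,\Sigma}\ \mathbb P\Big(|\widetilde\beta_j-\beta_j^*|\ge c\,\omega_F(k/n)\Big(\frac1{\sqrt k}+\sqrt{\frac kn}\Big)\Big)\ge\frac13 .$$
The infimum is over all estimators, which may use $F$. The supremum is over $s$-sparse $\beta^*$ with $\|\beta^*\|_2\le1$ and Gaussian designs with the spectrum of $\Sigma$ in $[1/2,2]$. If $\Sigma=I_p$ is known, the bound holds with the term $\sqrt{k/n}$ removed.

Taking the midpoint of an interval turns this into a lower bound on interval length. When $k=o(\sqrt n)$, the Wald intervals in (G) thus have both exact asymptotic coverage and the optimal order of length. When $k/\sqrt n\to\infty$ and $\Sigma$ is unknown, no estimator attains the order $\omega_F(k/n)/\sqrt k$. The sparsity threshold is therefore $\sqrt n$ for every law in the class.

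The table gives examples with $k=o(\sqrt n)$. The orders of $H$ are standard (Ibragimov and Has'minskii, 1981).

| Noise | $H(t)^2$ | Optimal length |
|---|---|---|
| Gaussian, Student, Cauchy | $t^2$ | $n^{-1/2}$ |
| Triangular | $t^2\log(1/t)$ | $(n\log n)^{-1/2}$ |
| Uniform, exponential, Pareto | $t$ | $\sqrt k/n$ |
| Gamma or Weibull, shape $\alpha<2$ | $t^\alpha$ | $k^{1/\alpha-1/2}n^{-1/\alpha}$ |

## 4 Properties of the First-Stage Estimator

In Sections 4 and 5 and Appendix A, constants $C,c$ depend only on $A$ and $\Gamma$. Order symbols may also depend on $\eta$. All bounds are uniform in $F$, $\beta^*$ and $j$. The functions $M,V$ refer to $Q=F$, and $\widehat M,\widehat V$ to $Q=\widehat Q$. We write $N=N_F(\rho)$ and $\sigma_\phi^2=V(0)$.

The first lemma takes the place of a smoothness assumption on the noise.

**Lemma 4.1.** For every $F$, every $\rho>0$ and every step function with $|\phi|\le1$,
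$$V(t)\le e^{|t|}\sigma_\phi^2,\qquad\sqrt{V(t)}\le\sigma_\phi+N|t|/2,$$
$$|M'(t)|+|M''(t)|+|V'(t)|\le CN(\sigma_\phi+N)(1+|t|).$$

*Proof.* The first bound follows from $|K'|\le K$. Translates of $\phi$ and $\phi^2$ are step functions, and $\phi^4\le\phi^2$. Hence (2.2) bounds both $|M'(t)|$ and $|V'(t)|$ by $N\sqrt{V(t)}$. Integrating gives the bound on $\sqrt V$, and then those on $M'$ and $V'$.

Let $\chi$ be a fixed Schwartz function whose Fourier transform equals one on $[-1,1]$. Then $K*\chi=K$, so $M''=M'*\chi'$. The bound on $M''$ follows from that on $M'$. □

Let $\mathbb B=\{v:\|v\|_0\le2s,\|v\|_2\le1\}$. Let $P_m$ be the empirical measure of $\mathcal D_1$, and $\widehat\Sigma=P_mXX^T$. The next lemma allows us to reuse $\mathcal D_1$ in every update. It is proved in Appendix A.

**Lemma 4.2.** On an event $\mathcal E$ of probability tending to one, $|v^T(\widehat\Sigma-\Sigma)d|\le C\gamma$ and
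$$\big|(P_m-P)\big[\ell(X)\,(\phi*\kappa)(\epsilon/\rho+X^Td)\big]\big|\le C\gamma(\sigma_\phi+\gamma). \tag{4.1}$$
These bounds hold simultaneously for all $v,d\in\mathbb B$, $\rho\in\{\rho_0,\dots,\rho_n\}$, $\ell(X)\in\{1,X^Tv\}$, $\kappa\in\{K,K'\}$ and step functions with $|\phi|\le1$.

**Lemma 4.3.** On $\mathcal E$, let $\rho$ be one of the scales and let $b$ be $s$-sparse with $\|b-\beta^*\|_2\le\delta\rho$, where $\delta\le\eta$. Put $e_0=\delta N+\gamma$. For large $n$:

(i) $|\widehat N-N|\le Ce_0$;

(ii) the functions $M,V$ of $\widehat\phi$ satisfy
$$|M(0)|+|M'(0)-\widehat N^2|+|V(0)-\widehat N^2|\le Ce_0(N+e_0);$$

(iii) if $\gamma\le\eta\delta\widehat N$, the update at accuracy $\delta$ has $\ell_2$ error at most $\delta\rho/2$.

*Proof.* Put $d=(\beta^*-b)/\rho$ and $u=X^Td$. For fixed $\phi$, the quantities $\widehat M(0),\widehat M'(0),\widehat V(0)$ have expectations $\mathbb EM(u),\mathbb EM'(u),\mathbb EV(u)$. Lemmas 4.1 and 4.2 give, for all step functions with $|\phi|\le1$,
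$$|\widehat M(0)-M(0)|+|\widehat M'(0)-M'(0)|+|\widehat V(0)-V(0)|\le E_\phi, \tag{4.2}$$
where $E_\phi=C\{\gamma(\sigma_\phi+\gamma)+\delta(\sigma_\phi+N)^2\}$.

First take $\phi$ to be the score of a partition under $F$. By (2.3) and (4.2), $N_{\widehat Q}(\rho)\ge(\sigma_\phi^2-E_\phi)/(\sigma_\phi^2+E_\phi)^{1/2}$. Letting $\sigma_\phi\uparrow N$ gives $N_{\widehat Q}(\rho)\ge N-Ce_0$; this is trivial if $N\le Ce_0$. Since $n^{-1/2}\le\gamma$, we get $\widehat N\ge N-Ce_0$.

Next take $\phi=\widehat\phi$. Both $\sigma_\phi^2$ and $M'(0)$ are within $E_\phi$ of $\widehat N^2$, and $M'(0)\le N\sigma_\phi$. Therefore $\sigma_\phi^2\le N\sigma_\phi+2E_\phi$. If $\sigma_\phi\ge N\vee\gamma$, this gives $\sigma_\phi\le N+C\gamma+C\delta\sigma_\phi$. Since $\eta$ is small, in all cases $\sigma_\phi\le N+Ce_0$. Thus $E_\phi\le Ce_0(N+e_0)$, which proves (ii). The inequality $\widehat N^2\le\sigma_\phi^2+E_\phi$ completes (i).

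Under the condition of (iii), part (i) gives $\widehat N\in[N/2,2N]$. Hence $\gamma/N\le2\eta\delta$ and $e_0\le2\delta N$. Let $z=P_m[X(\widetilde Y-X^T\beta^*)]$. For $v\in\mathbb B$,
$$\begin{aligned}\frac{v^Tz}\rho={}&\widehat N^{-2}(P_m-P)\big[X^Tv\,\widehat\psi(\epsilon/\rho+u)\big]\\&+\widehat N^{-2}P\big[X^Tv\{M(u)-M(0)-\widehat N^2u\}\big]-v^T(\widehat\Sigma-\Sigma)d.\end{aligned}$$
By Lemma 4.2, the first and third terms are at most $C\gamma/N$ and $C\gamma\delta$ in absolute value. By (ii) and Lemma 4.1, the second is at most $C\delta^2$. The total is at most $C\eta\delta$, so $|v^Tz|\le\lambda:=\sqrt\eta\,\delta\rho$.

Let $\Delta$ be the error of the solution of (2.5). Sorting its coordinates into blocks writes it as a sum of $s$-sparse vectors whose norms total at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt s$. Optimality now gives
$$\tfrac12\Delta^T\widehat\Sigma\Delta\le z^T\Delta+\frac{2\lambda}{\sqrt s}\big(2\sqrt s\|\Delta\|_2-\|\Delta\|_1\big)\le\lambda\Big(5\|\Delta\|_2-\frac{\|\Delta\|_1}{\sqrt s}\Big).$$
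Thus $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$. The same decomposition yields $\Delta^T\widehat\Sigma\Delta\ge(1/A-36C\gamma)\|\Delta\|_2^2$, so $\|\Delta\|_2\le C\lambda$. Truncation at most doubles the error, and $2C\sqrt\eta\le1/2$. □

**Theorem 4.4.** Put $N=N_F(\widehat\rho)$ and $\bar\delta=\min\{\eta/2,\,2\gamma/(\eta N)\}$. With probability tending to one, the first stage has an output, and:

(i) $N\ge T/2$, $\|\widehat\beta\|_0\le s$, and $\|\widehat\beta-\beta^*\|_2\le\bar\delta\widehat\rho$;

(ii) $|M(0)|+|M'(0)-N^2|+|V(0)-N^2|+|\widehat N^2-N^2|\le C\bar\delta N^2$;

(iii) either $\widehat\rho=\rho_n$ or $N_F(\widehat\rho/2)\le2T$.

*Proof.* Let $(X',Y')$ be an independent copy of $(X,Y)$. The Paley–Zygmund inequality and the symmetry of $\epsilon-\epsilon'$ give $\mathbb P(|Y-Y'|\ge c\|\beta^*\|_2)\ge c$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(|Y-Y'|>q\mid q)\le2\eta$ with probability tending to one. For small $\eta$, it follows that $q\ge c\|\beta^*\|_2$ and that $F$ gives mass at least $1/2$ to some interval of radius $q$. Hence $\|\beta^*\|_2\le\eta\rho_0$, and $N_F(\rho_0)\ge c$ by (2.4).

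Work on $\mathcal E$, and suppose a scale $\rho$ is entered with $\|b-\beta^*\|_2\le\eta\rho$. Recall that $\gamma\le\eta^2T$. If the algorithm stops, Lemma 4.3(i) gives $N_F(\rho)\le2T$. This is impossible at $\rho_0$.

If it does not stop, the same lemma gives $N_F(\rho)\ge T/2$, and at least one update is made. By Lemma 4.3(iii), the inner loop preserves $\|b-\beta^*\|_2\le\delta\rho$. It ends with $\delta\le\eta/2$ and $\delta<\gamma/(\eta\widehat N)\le2\gamma/(\eta N_F(\rho))$. The next scale is therefore entered with the required accuracy.

Induction proves (i) and (iii). Since $\gamma/N\le2\eta^2$, we have $\gamma/N\le\bar\delta$, and (ii) follows from Lemma 4.3 with $\delta=\bar\delta$. □

## 5 Proof of Theorem 3.2

We first bound the bias of the estimating equation. We then linearize the equation in its single unknown and apply a conditional central limit theorem.

Condition on $\mathcal D_0$ and $\mathcal D_1$, on the event of Theorem 4.4. Write $\rho=\widehat\rho$, $\psi=\widehat\psi$, $d=(\beta^*-\widehat\beta)/\rho$, $u_i=Z_i^Td_{-j}$ and $e_i=\epsilon_i/\rho$. We have
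$$\sqrt nN\ge\sqrt k\to\infty,\qquad N\bar\delta=O(\gamma). \tag{5.1}$$
Lemma 4.1 gives
$$V(t)\le CN^2(1+|t|)^2,\qquad|M'(t)|+|M''(t)|\le CN^2(1+|t|). \tag{5.2}$$
By (2.1) and Jensen's inequality, $\psi,\psi',\psi''$ are bounded by one, and each has second moment at most $V(t)$ when evaluated at $e_i+t$.

The law of large numbers, Hölder's inequality and the last constraint in (2.6) show that, with probability tending to one, every feasible $w$ satisfies
$$\big\langle(1+w^4)(1+|x|+|u|/\bar\delta)^8\big\rangle\le C. \tag{5.3}$$
Also $\langle w^2\rangle\ge1/\langle x^2\rangle\ge c$.

### 5.1 The Bias

**Lemma 5.1.** The program for $w$ is feasible with probability tending to one. In (S) and (G), $\langle w^2\rangle\le[\Sigma^{-1}]_{jj}+o_P(1)$. Moreover,
$$\langle wM(u)\rangle=\begin{cases}O_P\big(N^2\bar\delta\sqrt{k/n}+N^2\bar\delta^2\big)&\text{in (S)},\\ O_P\big(N^2\bar\delta\sqrt{k/n}\big)&\text{in (G) and (C)}.\end{cases}$$

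*Proof. Feasibility.* In (S) and (G), let $w_i^0=(\Sigma^{-1}X_i)_j$. This variable is sub-Gaussian, with $\mathbb Ew^0=0$, $\mathbb Ew^0Z=0$, $\mathbb Ew^0x=1$ and variance $[\Sigma^{-1}]_{jj}$. Center it empirically and rescale so that $\langle wx\rangle=1$. Bernstein's inequality, a union bound and the law of large numbers give (2.6) and the bound on $\langle w^2\rangle$.

In (C), let $\bar x$ be $x$ clipped at a large constant, and put $w^0=\bar x-\mathbb E[\bar x\mid Z]$. Then
$$\mathbb Ew^0x\ge\mathbb E\,{\rm Var}(x\mid Z)-\|x-\bar x\|_{L_2}\|x\|_{L_2}\ge1/(2A).$$
By Sauer's lemma, the half-spaces in (3.1) cut out at most $e^{Ck}$ subsets $U$ of the sample. Hoeffding's inequality, conditional on the $Z_i$, gives $|\sum_{i\in U}w_i^0|\le C\sqrt{k|U|}$ for all of them and for the whole sample. Centering and rescaling give (2.6) and (3.1). The constants in both constructions depend only on $A$, so $\Gamma$ can be chosen larger than them.

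*Setting (S).* The constraints give
$$|\langle wu\rangle|\le C\sqrt{k/n}\,\|d_{-j}\|_2. \tag{5.4}$$
Expand $M$ at zero and use $\langle w\rangle=0$, (5.2) and (5.3).

*Setting (G).* Let $w^\circ$ solve (2.6) without its last constraint, and set it to zero if that program is infeasible. Multiplying the design matrix on the left by an orthogonal matrix $O$ with $O\mathbf1=\mathbf1$ preserves its law and changes $w^\circ$ to $Ow^\circ$. Thus $w^\circ$ is spherically symmetric in $\mathbf1^\perp$, and $\langle(w^\circ)^6\rangle\le16\langle(w^\circ)^2\rangle^3\le\Gamma$ with probability tending to one. We may therefore take $w=w^\circ$.

If $d_{-j}=0$, the bias vanishes. Otherwise, let $u^c=u-\langle u\rangle\mathbf1$ and write
$$w=\frac{\langle wu\rangle}{\langle(u^c)^2\rangle}\,u^c+w^\perp .$$
Given $u$, the Gaussian design is still invariant under all $O$ that fix both $\mathbf1$ and $u$. So $w^\perp$ is conditionally spherically symmetric in a space of dimension $n'-2$.

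Let $g_i=M(u_i)-M(0)$. By (5.2) and (5.3), $\langle g^2\rangle^{1/2}\le CN^2\bar\delta$. Also $\langle(u^c)^2\rangle\ge c\|d_{-j}\|_2^2$ with probability tending to one. Using (5.4),
$$|\langle wg\rangle|\le\Big(\frac{|\langle wu\rangle|}{\langle(u^c)^2\rangle^{1/2}}+O_P(n^{-1/2})\Big)\langle g^2\rangle^{1/2}=O_P\big(N^2\bar\delta\sqrt{k/n}\big).$$

*Setting (C).* Write
$$M(u_i)-M(0)=\int_0^\infty\big(M'(t)1\{u_i>t\}-M'(-t)1\{u_i<-t\}\big)dt.$$
By (3.1) and (5.2),
$$|\langle wM(u)\rangle|\le CN^2\sqrt{k/n}\int_0^\infty(1+t)\,\langle1\{|u|>t\}\rangle^{1/2}dt .$$
The integral has expectation at most $C\bar\delta$, by Jensen's inequality and the sub-Gaussian tail of $u_i$. □

### 5.2 Linearization

Now condition also on the covariates in $\mathcal D_2$, on the event (5.3). With $t=(\beta_j^*-\theta)/\rho$, the left side of (2.7) is
$$S(t)=\langle w\,\psi(e+u+tx)\rangle .$$
The allowed range of $t$ contains $[-\eta/2,\eta/2]$ and lies in $[-2\eta,2\eta]$.

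By (5.2) and (5.3), each of $S(0)$, $S'(0)$ and $S''(t)$, $|t|\le1$, has variance at most $CN^2/n$. This is $o(N^4)$ by (5.1). Since $\langle wx\rangle=1$, their means satisfy
$$\mathbb ES(0)=\langle wM(u)\rangle,\qquad|\mathbb ES'(0)-N^2|\le C\bar\delta N^2,\qquad|\mathbb ES''(t)|\le CN^2 .$$
The variance bound also gives $\int_{-1}^1|S''-\mathbb ES''|=o_P(N^2)$. Hence, uniformly in $|t|\le1$,
$$|S'(0)-N^2|\le N^2(C\bar\delta+o_P(1)),\qquad|S'(t)-S'(0)|\le N^2(C|t|+o_P(1)). \tag{5.5}$$

For small $\eta$, it follows that $S'\in[N^2/2,2N^2]$ on the allowed range, with probability tending to one. Lemma 5.1 gives $S(0)=o_P(N^2)$; in (S) we use $\bar\delta=O(\gamma/T)\to0$. So there is a unique root $\widehat t$, and $\widehat t=o_P(1)$. Since $\widehat\Lambda=S'(\widehat t)$, the mean value theorem and (5.5) give
$$\widehat\theta-\beta_j^*=\frac{\rho\,S(0)}{\widehat\Lambda}\,(1+o_P(1)). \tag{5.6}$$

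### 5.3 Studentization and the Limit

Let $W(t)={\rm Var}\,\psi(e_1+t)$ and $\sigma_n^2=\langle w^2W(u)\rangle$. Put $\widehat\sigma^2(t)=\langle w^2\psi^2(e+u+tx)\rangle$. At $t=0$, its variance is at most $CN^2/n$ and its mean is
$$\sigma_n^2+\langle w^2M(u)^2\rangle=\sigma_n^2+O(N^4\bar\delta^2)=\sigma_n^2+o(N^2).$$
Here we used Theorem 4.4(ii) and (5.1). Minkowski's inequality and Cauchy–Schwarz give
$$|\widehat\sigma(\widehat t)-\widehat\sigma(0)|^2\le|\widehat t|\int_{-1}^1\langle w^2x^2\psi'(e+u+tx)^2\rangle\,dt=o_P(N^2).$$
Therefore, with $v_n=\max\{\sigma_n^2,\widehat N^2\langle w^2\rangle/2\}\asymp N^2$,
$$\widehat\sigma^2=\sigma_n^2+o_P(N^2),\qquad\widehat v=v_n+o_P(N^2). \tag{5.7}$$
So far, we have used only $k=o(n)$ in (G) and (C).

By Lemma 5.1 and (5.1), the standardized bias $\sqrt n\,\langle wM(u)\rangle/N$ is $O_P(k/\sqrt m)$ in (G) and (C). In (S) it is $O_P(k/\sqrt m+k\sqrt n/(mT))$. Both tend to zero under the hypotheses of the theorem. By (2.8), (5.6) and (5.7), the studentized estimator equals
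$$v_n^{-1/2}\Big[\frac1{\sqrt{n'}}\sum_{i\in\mathcal D_2}w_i\{\psi(e_i+u_i)-M(u_i)\}+(v_n-\sigma_n^2)^{1/2}\xi\Big]+o_P(1).$$

The bracket is a sum of independent centered variables with total variance $v_n$. Apart from the Gaussian term, their absolute third moments sum to at most
$$2\langle|w|^3V(u)\rangle/\sqrt{n'}\le CN^2/\sqrt n=o(v_n^{3/2}).$$
Split the Gaussian term into $n$ independent equal parts and apply the Berry–Esseen theorem. Every bound above is uniform in $F$, $\beta^*$ and $j$, so the theorem follows. □

Without $\xi$, the same argument shows that every subsequential limit is centered normal with variance at most one. This justifies the remark after (2.8).

## 6 Conclusion and Discussion

When the noise is independent of the design, regularity of its law is unnecessary for asymptotically exact inference on a sparse regression coefficient. The noise law determines the length of the interval, and for a broad class of laws the optimal length is (1.2).

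The method needs an upper bound on the sparsity, and the rates are stated in terms of that bound. For Gaussian designs we attain (1.2) in polynomial time. For conditionally nondegenerate designs we attain it with exponentially many constraints. For a general sub-Gaussian design we prove validity and the weaker rate in Theorem 3.6; whether (1.2) is attainable there remains open. We have not treated the simultaneous and distributed procedures of ZKL.

## A Proof of Lemma 4.2

Condition on $\mathcal D_0$. Fix the indices and let $\varphi$ be the function inside the brackets in (4.1). We also allow $\ell(X)=|X^Tv|$. Since $|\kappa|\le K$, we have $|\phi*\kappa|\le1$ and $(\phi*\kappa)^2\le\phi^2*K$. The first bound of Lemma 4.1, which holds for any number of steps, gives
$$\mathbb E|\varphi|^r\le\sigma_\phi^2\,\mathbb E\big[|\ell(X)|^re^{|X^Td|}\big]\le r!\,C^r\sigma_\phi^2,\qquad r\ge2 .$$
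By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$|(P_m-P)\varphi|\le C\big(\sigma_\phi\sqrt{y/m}+y/m\big). \tag{A.1}$$

For each scale, divide the line into $m^2$ intervals of equal probability under the continuous law of $\epsilon/\rho+L$. Consider functions with at most $2D+1$ pieces, jumps on this grid, and values in $m^{-1}\mathbb Z\cap[-1,1]$. Take $v,d$ in an $(mp)^{-3}$-net of $\mathbb B$. Over all scales, the resulting family has at most $e^{Ck}$ members, since $D\log n\le2k$. Taking $y$ to be a large multiple of $k$ in (A.1) proves (4.1) on this family.

For a general step function $\phi$, round its values and move each jump to an adjacent grid point, obtaining $\phi_1$. Then $|\phi-\phi_1|\le1/m+2\phi_2$, where $\phi_2$ is the indicator of at most $D$ grid cells. Both $\phi_1$ and $\phi_2$ belong to the finite family. Since $D\le m$, we have $\sigma_{\phi_2}^2\le1/m$ and $\sigma_{\phi_1}\le\sigma_\phi+3\gamma$. The rounding changes $(P_m-P)\varphi$ by at most
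$$(P_m+P)\big[|\ell(X)|\{1/m+2(\phi_2*K)(\epsilon/\rho+X^Td)\}\big].$$
The expectation of this integrand is at most $C/m$, and its empirical deviation is at most $C\gamma^2$ by the bound on the finite family.

Finally, $\phi*\kappa$ is 1-Lipschitz by (2.1). Rounding $v,d$ to the net changes $\varphi$ by at most $2(mp)^{-3}(1+\|X\|_2^2)$. Markov's inequality gives $(P_m+P)\|X\|_2^2\le Cmp$ with probability at least $1-1/m$, so this error is negligible. The same net and Bernstein's inequality, applied to $(X^Tv)(X^Td)$, give the covariance bound. □

## B Proof of the Remaining Upper Bounds

Constants in Appendices B and C may depend on $F$. Let $F^\rho$ be the law of $\epsilon+\rho L$. For a partition into at most $D$ intervals, the curve $u\mapsto(\sqrt{F_u^\rho(J)})_{J\in\mathcal J}$ has speed at most $N_F(\rho)/(2\rho)$. Hence
$$h_{\mathcal J}(F^\rho,F_u^\rho)\le|u|\,N_F(\rho)/(2\rho). \tag{B.1}$$

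By the pigeonhole principle, some interval of length $t\le1$ has $F$-mass at least $ct$. Thus (2.4) gives $N_F(\rho)\ge c\min(\rho,1)$. Also $q=O_P(1+\|\beta^*\|_2)$, so $\rho_n=O_P(n2^{-n/2})$. Theorem 4.4(iii) now shows that $\widehat\rho\to0$ in probability.

### B.1 Proof of Theorem 3.3

In (S) we have $\bar\delta\to0$. Theorem 4.4(ii), Lemma 4.1, (5.5) and (5.7) give $\widehat\Lambda=N^2(1+o_P(1))$ and $\widehat v\le N^2(\langle w^2\rangle+o_P(1))$, since $W\le V$. As $n'/n\to1$, Lemma 5.1 yields
$$n\,\widehat{\rm se}^2\le\big([\Sigma^{-1}]_{jj}+o_P(1)\big)\,\widehat\rho^{\,2}/N_F(\widehat\rho)^2 .$$

Fix $u\ne0$ and a finite partition whose endpoints are not atoms of $F$ or $F_u$. By (B.1) and weak convergence,
$$\liminf_{\rho\to0,\ D\to\infty}N_F(\rho)/\rho\ge2h_{\mathcal J}(F,F_u)/|u|.$$
The supremum of the right side over such partitions and over $u$ is $\sqrt{I(F)}$. □

### B.2 Proof of Proposition 3.5

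For every $F$ and $t\le1$, some partition into two intervals gives $h_{\mathcal J}(F,F_t)\ge ct$, by the pigeonhole bound above.

In case (a), also $H(t)\le t\sqrt{I(F)}/2$, and both conditions follow.

In case (c), cut the line at $y_0+t$. Then
$$F(y_0+t)\le h_{\mathcal J}^2(F,F_t)\le h^2(F,F_t)\le\int|f-f_t|=2F(y_0+t).$$
Both conditions follow with $a=\alpha/2$.

In case (b), Prékopa's theorem (marginals of log-concave functions are log-concave) shows that
$$-\log\int\sqrt{ff_t}=-\log\{1-h^2(F,F_t)/2\}$$
is convex and even in $t$. It vanishes at zero. So $H(t)=h(F,F_t)$, and $H(\lambda t)^2\le2\lambda H(t)^2$ for small $t$ and $\lambda\le1$. This is (i).

For (ii), we quantize the likelihood ratio dyadically, as in Pensia et al. (2024). The function $z=(f-f_t)/(f+f_t)$ is monotone where it is defined. Partition the line into the sets $\{2^{-l}<\pm z\le2^{1-l}\}$ for $1\le l\le l_0=\lceil\log_2(2/H(t))\rceil$, and the set $\{|z|\le2^{-l_0}\}$. Up to null sets these are $O(\log(1/t))$ intervals.

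For any two laws, the triangular discrimination $\int(dP-dQ)^2/(dP+dQ)$ lies between $h^2$ and $2h^2$. Here it equals $\int z^2(f+f_t)$, and the last cell contributes at most $H(t)^2/2$. Grouping retains at least a quarter of the contribution of each other cell. Hence $h_{\mathcal J}^2(F,F_t)\ge H(t)^2/16$. □

### B.3 Proof of Theorem 3.6

Assumption 3.4(i) gives $H(t)\le Ct^a$. It also gives, for each fixed $C_1$,
$$\omega_F(C_1y)\le C_2\,\omega_F(y)\quad\text{for all small }y. \tag{B.2}$$
We claim that $\widehat\rho=O_P(\omega_F(T^2))$. Since $T\ge n^{-1/2}$, we have $\omega_F(T^2)\ge n^{-C}$, which covers the case $\widehat\rho=\rho_n$.

Otherwise $\rho=\widehat\rho/2$ satisfies $N_F(\rho)\le2T$. If $H(\rho)\le T$, the claim is immediate. If not, then $\rho\ge n^{-C}$. Apply Assumption 3.4(ii) at $t=\lambda\rho$, for a large constant $\lambda$. The partition has $O(\log n)$ cells, which is at most $D$ for large $n$.

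Convexity of $h^2$ gives $h^2(F,F^\rho)\le H(\rho)^2\,\mathbb E(1+|L|)^2$. By (B.1) and the triangle inequality,
$$\lambda T\ge h_{\mathcal J}(F^\rho,F^\rho_u)\ge c_FH(\lambda\rho)-CH(\rho)\ge(c_F^2\lambda^a-C)H(\rho)\ge H(\rho).$$
The claim follows from (B.2).

By (5.5) and (5.7), $\widehat{\rm se}=O_P(\widehat\rho/(N\sqrt n))$, and $N\ge T/2$. This gives the standard error bounds. In (G) and (C), (5.6) and Lemma 5.1 bound the estimation error by
$$O_P\big(\widehat\rho/(N\sqrt n)+\widehat\rho\,\bar\delta\sqrt{k/n}\big).$$
Since $T\asymp\sqrt{k/n}$ in these settings, the theorem follows from (B.2). □

## C Proof of Theorem 3.7

We use hidden nuisance coefficients to imitate additional Gaussian noise. They are introduced one at a time, with increasing amplitudes, so that each is masked by the earlier ones. The prior resembles a sparse superposition code with unequal powers (Joseph and Barron, 2014). Correlating the hidden covariates with the target covariate follows Cai and Guo (2017).

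Since $H(t)\to0$, the law $F$ has a density $f$ and $H$ is continuous. Let $g_\sigma$ be the density of $F*N(0,\sigma^2)$.

**Lemma C.1.** For $\zeta\sim N(0,1)$ and any function $\ell$ for which the right side is finite,
$$\int\frac{{\rm Cov}\big(\ell(\zeta),f(y-\sigma\zeta)\big)^2}{g_\sigma(y)}\,dy\le CH(\sigma)^2\,\mathbb E\big[\ell(\zeta)^2(1+\zeta^2)\big].$$
In particular, $I(g_\sigma)\le CH(\sigma)^2/\sigma^2$.

*Proof.* Let $\zeta'$ be an independent copy, and put $G=f(y-\sigma\zeta)^{1/2}$ and $G'=f(y-\sigma\zeta')^{1/2}$. The covariance is
$$\tfrac12\mathbb E\big[(\ell(\zeta)-\ell(\zeta'))(G-G')(G+G')\big],$$
and $\mathbb E(G+G')^2\le4g_\sigma(y)$. Apply Cauchy–Schwarz and integrate over $y$. The left side is at most $H(\sigma)^2\,\mathbb E[(\ell(\zeta)-\ell(\zeta'))^2(1+|\zeta-\zeta'|)^2]$, which proves the inequality. For $\ell(\zeta)=\zeta$, the covariance is $-\sigma g_\sigma'(y)$. □

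**Step 1: amplitudes.** Fix a small $c_0>0$ and put $r=\omega_F(c_0k/n)$. Then $r\to0$ and $H(r)^2=c_0k/n$. By (B.2), $r\asymp\omega_F(k/n)$. Below, constants $C$ do not depend on $c_0$.

Let $r_i=2^{-i/2}r$ for $0\le i\le i_0=\lceil(2/a)\log_2n\rceil$. Assumption 3.4(i) gives $H(r_i)^2\le C2^{-ia}c_0k/n$. For $i<i_0$, divide $[r_{i+1}^2,r_i^2]$ into
$$s_i=\big\lceil16+\tfrac12(1-2^{-a})\,s\,2^{-ia}\big\rceil$$
equal pieces. List all endpoints as $\sigma_0^2<\dots<\sigma_S^2=r^2$. For large $n$, $S\le17i_0+s/2\le s-1$.

Put $b_l=(\sigma_l^2-\sigma_{l-1}^2)^{1/2}$ and $\pi_l=b_l/\sigma_l$. Within the $i$th range, $\pi_l^2\le1/s_i$. Since $k\le2s\log p$,
$$nH(\sigma_0)^2\to0,\quad\pi_l^2\le\frac1{16},\quad\pi_l^2H(\sigma_l)^2\le\frac{Cc_0\log p}n,\quad\sum_lb_l\ge r\sqrt{s_0/2}. \tag{C.1}$$
The last bound counts only the range $i=0$.

**Step 2: two priors.** Let $Z\sim N(0,I_{p-1})$. Select $S$ disjoint blocks of $B=\lfloor(p-1)/s\rfloor$ coordinates. Choose an index $J_l$ uniformly from each block, independently. These indices are common to all observations.

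Put $\tau^2=c_0(\log p)/n$, $\mu=\tau\sum_lb_l$ and $\theta=c_1r/\sqrt k$, with $c_1$ small. Then $\mu\asymp r\sqrt{k/n}=o(r)$. For $\varsigma=\pm1$, set
$$x=-\varsigma\tau\sum_lZ_{J_l}+\sqrt{1-S\tau^2}\,\xi_1,\qquad\beta_j^*=\varsigma(\mu+\theta),\qquad\beta_{J_l}^*=b_l,$$
where $\xi_1$ is an independent standard normal and all other coefficients vanish. The eigenvalues of $\Sigma$ are within $\sqrt S\tau=o(1)$ of one, and $\|\beta^*\|_2\to0$. These parameters are therefore admissible.

Since $h^2(F,g_{\sigma_0})\le CH(\sigma_0)^2=o(1/n)$, we may add an independent $\sigma_0\xi_2\sim N(0,\sigma_0^2)$ to each error, at a total variation cost of $o(1)$. Call the resulting mixture laws of the data $P_\pm$.

Let $U=\sigma_0\xi_2+\sum_lb_lZ_{J_l}$. Then $U\sim N(0,r^2)$ and ${\rm Cov}(U,x)=-\varsigma\mu$. Whatever the indices are, the pairs $(x_i,Y_i)$ are therefore i.i.d. with
$$Y=\varsigma\theta x+\epsilon',\qquad\epsilon'\sim g_{r'}\text{ independent of }x,\qquad r'^2=r^2-\mu^2 .$$
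Let $Q_\pm$ be the product of this law and the law of the matrix $\mathbb Z$ with rows $Z_i$. Lemma C.1 gives
$$h^2(Q_+,Q_-)\le n\theta^2I(g_{r'})\le Cc_1^2\le1/16. \tag{C.2}$$

**Step 3: reduction to one block.** We show that ${\rm KL}(P_\varsigma\|Q_\varsigma)\to0$. This divergence is the mutual information $\mathsf{MI}(\mathbb Z;\mathbf W)$, where $\mathbf W$ consists of the $n$ pairs $(x,U+\epsilon)$.

Let $\mathbb Z_l$ be the $l$th block of columns. Obtain $\mathbf W_l$ from $\mathbf W$ by deleting, from both $x$ and $U$, the terms with index greater than $l$. The blocks and indices are independent, so the chain rule gives
$$\mathsf{MI}(\mathbb Z;\mathbf W)\le\sum_l\mathsf{MI}(\mathbb Z_l;\mathbf W,\mathbb Z_{>l},J_{>l})=\sum_l\mathsf{MI}(\mathbb Z_l;\mathbf W_l).$$

For one observation, let $z=Z_{J_l}$, and let $R(z,W_l)$ be the density of $(z,W_l)$ relative to the product of its marginals. Put $\chi_l=\mathbb E(R-1)^2$ under that product. The corresponding density for $(\mathbb Z_l,\mathbf W_l)$ is the average of $\prod_iR(Z_{ic},W_{li})$ over the $B$ columns $c$ of the block. Under the product law and given $\mathbf W_l$, these $B$ terms are independent with mean one. Since Kullback–Leibler divergence is at most $\chi^2$ divergence,
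$$\mathsf{MI}(\mathbb Z_l;\mathbf W_l)\le(1+\chi_l)^n/B. \tag{C.3}$$

**Step 4: one observation.** After the deletion, $x$ has variance $1-o(1)$ and $U$ has variance $\sigma_l^2$. Their covariance is at most $\tau\sqrt S\sigma_l=o(\sigma_l)$ in absolute value. By Gram–Schmidt, $W_l$ is an invertible linear transform of $(\zeta_1,\sigma\zeta_2+\epsilon)$, where $\zeta\sim N(0,I_2)$ and $\sigma=(1-o(1))\sigma_l\le\sigma_l$.

The vector $\varrho={\rm Cov}(\zeta,z)$ satisfies, for large $n$ and all $l$,
$$\varrho_1^2\le2\tau^2,\qquad|\varrho|^2\le2(\pi_l^2+\tau^2)\le1/4 .$$
Let $\ell_z(\zeta)$ be the density of $(z,\zeta)$ relative to the product of its marginals. Given $\zeta$, the law of $z$ is $N(\varrho^T\zeta,1-|\varrho|^2)$. Gaussian integration over $z\sim N(0,1)$ gives
$$\mathbb E_z(\ell_z(\zeta)-1)^2=\frac{\exp\{(\varrho^T\zeta)^2/(1+|\varrho|^2)\}}{\sqrt{1-|\varrho|^4}}-1\le C|\varrho|^2(1+|\zeta|^2)e^{|\zeta|^2/4}. \tag{C.4}$$

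At the point $(\zeta_1,y)$,
$$R-1=(\mathbb E_{\zeta_2}\ell_z-1)+\frac{{\rm Cov}_{\zeta_2}\big(\ell_z-1,f(y-\sigma\zeta_2)\big)}{g_\sigma(y)} .$$
The first term has second moment $\varrho_1^2/(1-\varrho_1^2)$. By Lemma C.1 and (C.4), the second has second moment at most $C|\varrho|^2H(\sigma_l)^2$. With (C.1), we obtain
$$\chi_l\le C\big(\tau^2+\pi_l^2H(\sigma_l)^2\big)\le Cc_0(\log p)/n .$$

**Step 5: conclusion.** Summing (C.3) gives
$${\rm KL}(P_\varsigma\|Q_\varsigma)\le Cs^2p^{Cc_0-1}\to0,$$
provided $Cc_0<1-2\nu$. By Pinsker's inequality and (C.2), the two original mixtures are within total variation distance $1/4+o(1)$.

Their target values are $\pm(\mu+\theta)$. Any estimator therefore errs by at least $\mu+\theta$ with probability at least $3/8-o(1)$ under one of them. Finally,
$$\mu+\theta\asymp\omega_F(k/n)\big(k^{-1/2}+\sqrt{k/n}\big).$$
Taking $\tau=0$ throughout gives the assertion for $\Sigma=I_p$. □
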